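# The Value of Ordering in Adaptive Cascade Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much the freedom to order items is worth in adaptive cascade submodular maximization. In this problem, selecting an item reveals its random state and may end the whole process. We compare the optimal policy with policies that receive the $m$ items in a prescribed order and may only skip some of them. For adaptive monotone and adaptive submodular functions, we show that the worst ratio between the two is $(1+o(1))\ln m$. For the adaptive cascade submodular functions of Tang and Yuan, the ratio is a constant between $2.39$ and $4$. For version space reduction in active learning it is exactly $2$: every order has a fixed subsequence that earns half of the adaptive optimum. We also show that shuffling removes the need for cascade submodularity. In a uniformly random order, an efficient policy earns a $(1-e^{-2})/2>0.432$ fraction of the optimum for every adaptive monotone and adaptive submodular function.

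## 1. Introduction

Adaptive submodular maximization (Golovin and Krause 2011) models sequential selection under uncertainty. Tang and Yuan (2020) add a *continuation probability* to each item, which is the chance that the process survives the selection of that item. They introduce the class of adaptive cascade submodular functions and give a $0.12$-approximate policy for it. Their problem differs from set optimization because the order of the items affects the utility. We ask how large this effect is. If someone else fixes the order and we may only skip items, how much of the optimum can we keep? We give three examples in which this question arises.

**Example 1:** A questionnaire is approved with its questions in a fixed order. The survey software supports skip logic, so a question can be hidden on the basis of earlier answers, but it cannot be moved. The respondent may quit after any question.

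**Example 2:** A retailer ranks products by a business rule. A personalization layer may filter the ranked list while the customer browses, but may not rearrange it.

**Example 3:** A survey designer shuffles the questions for each respondent, and again uses only skip logic.

We call the ratio between the unrestricted optimum and the best policy that respects the order the *order gap*. Our bounds on its worst value are as follows. All utility functions are adaptive monotone.

| Utility function | Order | Worst order gap | Theorem |
|---|---|---|---|
| Adaptive cascade submodular | arbitrary | between $3-e^{-1/2}>2.39$ and $4$ | 1, 2 |
| Adaptive submodular | arbitrary | $(1+o(1))\ln m$ | 3 |
| Adaptive submodular | random | at most $2/(1-e^{-2})<2.32$ | 4 |
| Version space reduction | arbitrary | exactly $2$ | 5 |

The first two rows give adaptive cascade submodularity an operational meaning: it reduces the value of ordering from logarithmic to constant. The last row concerns the application evaluated by Tang and Yuan (2020). There, giving up both ordering and adaptivity costs no more in the worst case than giving up ordering alone. The second and fourth rows are tight. We do not determine the exact constants in the other two.

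## 2. Related Work

Kempe and Mahdian (2008) study the cascade model with linear utilities. Tang and Yuan (2019, 2020) extend it to submodular and adaptive submodular utilities. In these studies the algorithm chooses the order. For linear utilities, our question is a special case of the prophet inequality (Krengel and Sucheston 1977), and Lemma 4 uses the threshold argument of Samuel-Cahn (1984) and Kleinberg and Weinberg (2012). Submodular prophet inequalities (Rubinstein and Singla 2017, Chekuri and Livanos 2021) assume independent states that are seen before selection. Our states may be correlated and are seen only after selection.

The closest work is that of Tang and Yuan (2022), who select from an arbitrarily ordered stream under a hard budget. Under a condition called semi-policywise submodularity, and given the optimal value, they obtain ratios of $1/4$ for a cardinality constraint and $1/8$ for a knapsack constraint. Algorithm 1 is the cascade counterpart of their threshold rule, which builds on Badanidiyuru et al. (2014). Their analysis distinguishes whether the budget is exhausted. Our model has no budget, and we use a potential function instead. Fujii and Kashima (2016) treat random arrivals under a cardinality constraint and a strengthening of adaptive submodularity. Neither study allows random termination. For the number of labels needed in active learning, there are large gaps between adaptive and non-adaptive methods (Guillory and Bilmes 2010) and between pools and streams (Sabato and Hess 2016). Theorem 5 shows that version space reduction in the cascade model behaves very differently.

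We borrow several other ideas. Rising thresholds are standard in online knapsack problems (Zhou et al. 2008). The lower bound in Theorem 3 embeds a martingale of the kind used against prophet inequalities with dependent values (Hill and Kertz 1983). Algorithm 2 combines exponential attenuation, as in random order contention resolution (Lee and Singla 2018), with an analysis by Poisson clocks (Asadpour and Nazerzadeh 2016).

## 3. Preliminaries

### 3.1. Items and States

Let $E$ be a set of $m$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a known prior $p$. Selecting item $i$ reveals $\Phi_i$. The process then stays *live* with probability $\delta_i$ and becomes *dead* with probability $q_i=1-\delta_i$. These continuation coins are independent of each other and of $\Phi$.

A partial realization $\psi$ records the states of the items in a set $\mathrm{dom}(\psi)$. We consider only partial realizations of positive probability. We write $\psi+i$ for the random extension of $\psi$ by the state of $i$, drawn conditionally on $\psi$. For a utility function $f:2^E\times O^E\to\mathbb R_{\ge0}$, let
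$$h(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\psi],\qquad \Delta(i\mid\psi)=\mathbb E[h(\psi+i)]-h(\psi).$$
We assume $h(\emptyset)=0$, since a positive value only improves our guarantees.

### 3.2. Policies and Problem Formulation

While the process is live, a policy $\pi$ selects a new item or stops. Its value $f_{avg}(\pi)$ is the expected utility of all selected items, including the one at which the process dies. A policy that stops keeps its utility. This is the convention used in the proofs of Tang and Yuan (2020), although their displayed objective omits the corresponding term. Let $\mathrm{OPT}=\max_\pi f_{avg}(\pi)$.

The sequence *adopted* by a policy is the one it selects if the process never dies. Let $\Delta_k$ be the marginal utility of its $k$-th item given the preceding observations. Let $R_k$ be the *reachability* of that item, that is, the product of the preceding continuation probabilities. By the tower property,
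$$f_{avg}(\pi)=\mathbb E\Big[\sum_k R_k\Delta_k\Big].\tag{1}$$

**Definition 1 (Order Gap).** Let $\sigma$ be an ordering of $E$. A policy is *$\sigma$-ordered* if it always selects a subsequence of $\sigma$. The order gap is $\mathrm{OPT}$ divided by the largest value of a $\sigma$-ordered policy. For a random order, the denominator is averaged over $\sigma$.

Skipping an item carries no risk and reveals nothing.

### 3.3. Adaptive Cascade Submodularity and Monotonicity

**Definition 2 (Golovin and Krause 2011).** The function $f$ is *adaptive monotone* if $\Delta(i\mid\psi)\ge0$ always holds. It is *adaptive submodular* if $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$ whenever $\psi\subseteq\psi'$ and $i\notin\mathrm{dom}(\psi')$.

Let $W(\psi,U)$ be the largest expected additional utility of a policy that starts live from $\psi$ and selects only from $U$, in any order. Define the *residual value* $W(\psi)=W(\psi,E\setminus\mathrm{dom}(\psi))$. Thus $W(\emptyset)=\mathrm{OPT}$.

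**Definition 3 (Tang and Yuan 2020).** The function $f$ is *adaptive cascade submodular* if $W(\psi,U)\ge W(\psi',U)$ for all $\psi\subseteq\psi'$, all $U\subseteq E\setminus\mathrm{dom}(\psi')$ and all continuation probabilities.

For adaptive monotone $f$, taking $U$ to be a singleton shows that this property implies adaptive submodularity. Taking the smaller partial realization to be empty shows that it also implies
$$W(\psi)\le\mathrm{OPT}\quad\text{for every }\psi.\tag{2}$$

## 4. The Threshold Policy

In this section, we show that adaptive cascade submodular functions have a constant order gap.

### 4.1. Technical Lemmas

We first give two properties of the residual value. Neither requires cascade submodularity.

**Lemma 1.** *If $f$ is adaptive monotone and $i\notin\mathrm{dom}(\psi)$, then $\mathbb E[W(\psi+i)]\ge W(\psi)-\Delta(i\mid\psi)$.*

*Proof:* Let $\pi$ attain $W(\psi)$, and let $S$ be the random set it selects. Starting from $\psi+i$, imitate $\pi$. If $\pi$ asks for $i$, supply the known state and then stop with probability $q_i$. This policy ends with the set $\mathrm{dom}(\psi)\cup S\cup\{i\}$. Hence
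$$\mathbb E[h(\psi+i)+W(\psi+i)]\ge\mathbb E[f(\mathrm{dom}(\psi)\cup S\cup\{i\},\Phi)\mid\psi]\ge h(\psi)+W(\psi).$$
The second inequality is adaptive monotonicity at the final observations of $\pi$. Rearranging gives the claim. $\Box$

We next introduce a fractional knapsack problem over the items outside $\mathrm{dom}(\psi)$.

> **P($\psi$):** *Maximize* $\sum_i y_i\,\Delta(i\mid\psi)$
> **subject to:** $\sum_i y_iq_i\le1$ and $0\le y_i\le1$ for all $i$.

**Lemma 2.** *If $f$ is adaptive submodular, the optimal value of P($\psi$) is at least $W(\psi)$. In particular, if $\tau\ge0$ and $\Delta(i\mid\psi)\le\tau q_i$ for all $i\notin\mathrm{dom}(\psi)$, then $W(\psi)\le\tau$.*

*Proof:* Let $y_i$ be the probability that a policy attaining $W(\psi)$ selects $i$. Then $\sum_iy_iq_i$ is the probability that the process dies, so $y$ is feasible. Whenever $i$ is selected, its marginal utility is at most $\Delta(i\mid\psi)$. Thus $W(\psi)\le\sum_iy_i\Delta(i\mid\psi)$. $\Box$

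### 4.2. Algorithm Design

The policy $\pi^\tau$ charges a price $\tau$ per unit of termination probability.

> **Algorithm 1: Threshold Policy $\pi^\tau$**
> 1. Set $\psi=\emptyset$.
> 2. While the process is live and items remain, take the next item $i$ of $\sigma$.
> 3. If $\Delta(i\mid\psi)\ge\tau q_i$, select $i$ and update $\psi$. Otherwise skip $i$. Return to line 2.

### 4.3. Performance Analysis

**Theorem 1.** *If $f$ is adaptive monotone and adaptive cascade submodular, then for every order and every $\tau\in(0,\mathrm{OPT}]$,*
$$f_{avg}(\pi^\tau)\ge\tau\,(1-\tau/\mathrm{OPT}).$$
*Taking $\tau=\mathrm{OPT}/2$ shows that the order gap is at most $4$.*

*Proof:* Let $\alpha=\tau/\mathrm{OPT}$ and $X(\psi)=\max\{W(\psi)-\tau,0\}$. Define a potential equal to $h(\psi)+\alpha X(\psi)$ while the process is live, and to $h(\psi)$ once it is dead. Skipping does not change the potential.

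Suppose that $i$ is selected at $\psi$, and write $\Delta=\Delta(i\mid\psi)$. Lemma 1 and convexity give $\mathbb E[X(\psi+i)]\ge X(\psi)-\Delta$. The expected change in the potential is therefore at least
$$\Delta+\delta_i\alpha(X(\psi)-\Delta)-\alpha X(\psi)\ \ge\ (1-\alpha)\Delta-q_i\alpha X(\psi)\ \ge\ q_i\big[(1-\alpha)\tau-\alpha(\mathrm{OPT}-\tau)\big]=0.$$
The second inequality uses the selection rule and (2).

If the process is live at the end, every unselected item has been skipped. By adaptive submodularity, each such item still satisfies $\Delta(i\mid\psi)\le\tau q_i$, so $X(\psi)=0$ by Lemma 2. The final potential is thus always $h(\psi)$. Its expectation is at least the initial potential $\alpha(\mathrm{OPT}-\tau)$. $\Box$

When $\sigma$ is known, the value of $\mathrm{OPT}$ is not needed. Let $v=\max_i\Delta(i\mid\emptyset)$, so that $v\le\mathrm{OPT}\le mv$. We try all thresholds $(1+\epsilon)^jv/2$ up to $mv/2$ and estimate (1) for each by sampling. The sum in (1) lies in $[0,mv]$. Given samples from $p$ and an oracle for $\Delta$, Hoeffding's inequality therefore yields the ratio $1/4-O(\epsilon)$ in polynomial time.

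The prophet inequality suggests that the true gap might be $2$. We next show that it is larger.

**Theorem 2.** *There are adaptive monotone and adaptive cascade submodular instances with independent states whose order gap exceeds any given number below $3-e^{-1/2}$.*

*Proof:* Fix integers $n,K\ge2$. Put $\epsilon=1/(2n)$ and $\delta=(1-2\epsilon)/(1-\epsilon)$. Take a complete $K$-ary tree with its root at depth $0$ and its leaves at depth $n+1$.

We first build a probability space $\mu$ to be covered. Mark the non-root nodes independently, with probability $1/2$ at depth $1$ and probability $1/(n+2-k)$ at depth $k\ge2$. Let $C_w$ be the event that $w$ is marked and none of its proper ancestors is. Then $\mu(C_w)=1/2$ at depth $1$, and $\mu(C_w)=\epsilon$ at all greater depths. The events along a path from the root are disjoint.

The items are the internal nodes and one extra item $z$ with a constant state. The state of an internal node is an independent, uniformly random child. Let
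$$f(S,\phi)=\mu\Big(\bigcup_{u\in S\setminus\{z\}}C_{\phi_u}\Big)+\tfrac12\mathbf 1[z\in S].$$
This function is adaptive monotone. For $\psi\subseteq\psi'$, a policy on $U\subseteq E\setminus\mathrm{dom}(\psi')$ sees the same distribution of states under both, and gains at least as much under $\psi$. Thus $f$ satisfies Definition 3.

The continuation probability is $1$ for the root, $0$ for $z$, and $\delta$ for every other item. The order lists $z$ first and then the nodes by decreasing depth.

An unrestricted policy selects the root, follows the revealed children through depth $n$, and then selects $z$. Hence
$$\mathrm{OPT}\ge\frac12+\epsilon\,\frac{1-\delta^n}{1-\delta}+\frac{\delta^n}2,$$
and the right side tends to $(3-e^{-1/2})/2$ as $n\to\infty$.

An ordered policy that selects $z$ earns $1/2$, so consider one that skips $z$. Call a run *bad* if one observed state is a proper ancestor of another. The ancestor must be observed later. The $j$-th selection takes place with probability at most $\delta^{j-1}$, and it reveals such an ancestor with conditional probability at most $(j-1)/K$. A run is therefore bad with probability at most $\delta/(K(1-\delta)^2)$.

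In any other run, the observed states form an antichain $A$. For each $w\in A$, the complement of $C_w$ is decreasing in the marks on $A$ and increasing in all other marks. Harris's inequality (Harris 1960) states that, under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities. After reversing the coordinates in $A$, it gives
$$\mu\Big(\bigcup_{w\in A}C_w\Big)\le1-\prod_{w\in A}(1-\mu(C_w)).$$

Let $N$ count the selected non-root nodes. Set $M=1-(1-\epsilon)^N/2$ while the process is live, and $M=1-(1-\epsilon)^N$ once it is dead. A run that selects the root ends live, so the final utility is at most $M$ in every run that is not bad. Moreover, $M$ is a nonnegative martingale starting at $1/2$, because $(1-\epsilon)(\delta/2+1-\delta)=1/2$. The utility never exceeds $1$, so the policy earns at most $1/2+\delta/(K(1-\delta)^2)$. Let $K\to\infty$ and then $n\to\infty$. $\Box$

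## 5. The Rising Threshold Policy

Without cascade submodularity, an observation can raise the residual value and (2) may fail. In this section, we determine the resulting order gap, including its leading constant.

### 5.1. Algorithm Design

Let $m\ge2$ and $v=\max_i\Delta(i\mid\emptyset)>0$. Put $s=\sqrt{\ln m}$ and $C=\ln(1+sm)+2s$. We use the better of two ordered policies.

**Design of $\pi_A$.** Select a single item of expected utility $v$.

**Design of $\pi_B$.** Run Algorithm 1 from the threshold $\tau_1=Cv/s$. After the $k$-th selection, raise the threshold to $\tau_{k+1}=\tau_k+CR_k\Delta_k$.

### 5.2. Performance Analysis

**Theorem 3.** *Let $\Gamma(m)$ be the supremum of the order gap over adaptive monotone and adaptive submodular instances with $m$ items. For all large $m$,*
$$\ln m-6\ln\ln m-5\le\Gamma(m)\le\ln m+O(\sqrt{\ln m}).$$

*Proof:* We first prove the upper bound. Let $i_1,\dots,i_n$ be the sequence adopted by $\pi_B$, and let $B=\sum_kR_k\Delta_k$. Each increment of the threshold is at most $Cv$. The selection rule gives
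$$
\begin{aligned}
C(1-R_{n+1})=C\sum_kR_kq_{i_k}
&\le\sum_k\frac{\tau_{k+1}-\tau_k}{\tau_k}\\
&\le\sum_k\frac{\tau_{k+1}-\tau_k}{\tau_{k+1}}+Cv\sum_k\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)\\
&\le\ln\frac{\tau_{n+1}}{\tau_1}+s\ \le\ \ln(1+sm)+s.
\end{aligned}
$$
Hence every $R_k$ is at least $s/C$, and $\sum_k\Delta_k\le(C/s)B$.

Let $\psi$ record the states of the whole adopted sequence. Every skipped item satisfies $\Delta(i\mid\psi)\le\tau_{n+1}q_i$, so Lemma 2 gives $W(\psi)\le\tau_{n+1}=Cv/s+CB$. Applying Lemma 1 at each step of the adopted sequence, we obtain
$$\mathrm{OPT}\le\mathbb E\Big[\sum_k\Delta_k+W(\psi)\Big]\le C\Big(1+\frac1s\Big)f_{avg}(\pi_B)+\frac Cs f_{avg}(\pi_A).$$
Thus $\Gamma(m)\le C(1+2/s)=\ln m+O(\sqrt{\ln m})$.

We next prove the lower bound. Fix an integer $k\ge2$. Let $\eta=k^{-3}$, and let $r_j=(1+1/k)^{j-1}\le e^k$ for $1\le j\le k^2$. There are groups $E_1,\dots,E_{k^2}$, presented in this order, each with $N=\lceil k^4e^k\rceil$ items. An item $i\in E_j$ has $q_i=\eta/r_j$. Draw $L\in\{1,\dots,k^2\}$ with $\Pr[L\ge j]=1/r_j$. The items of $E_j$ have state $1$ if $j\le L$ and state $0$ otherwise. Let
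$$f(S,\Phi)=\eta\sum_{j\le L}|S\cap E_j|+\eta\sum_{j>L}\min\{1,|S\cap E_j|\}.$$
Then $\Delta(i\mid\psi)=0$ if $\psi$ shows state $0$ in the group of $i$, and $\Delta(i\mid\psi)=\eta$ otherwise. So $f$ is adaptive monotone and adaptive submodular.

An unrestricted policy tests one item per group, starting from the last group, and exhausts the first group that shows state $1$. For every value of $L$, it reaches $E_L$ with probability at least $1-k^2\eta=1-1/k$. It then earns $r_L(1-(1-\eta/r_L)^N)\ge r_L(1-1/k)$ in expectation. Since
$$\mathbb E[r_L]=1+\sum_{j=2}^{k^2}\frac{r_j-r_{j-1}}{r_j}=k,$$
we have $\mathrm{OPT}\ge k(1-1/k)^2$.

An ordered policy earns at most $k^2\eta=1/k$ from items in state $0$. To bound the rest, tell the policy whether $L\ge j$ when it enters $E_j$. We claim that, given $L\ge j$, its expected further gain from items in state $1$ is at most $r_j$. By backward induction, the gain after $E_j$ is at most $\Pr[L\ge j+1\mid L\ge j]\,r_{j+1}=r_j$, and it is zero after the last group. Each selection within $E_j$ preserves the bound, because $\eta+(1-\eta/r_j)r_j=r_j$. This proves the claim, so the policy earns at most $r_1+1/k=1+1/k$.

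The gap is therefore at least $(k-1)^2/(k+1)\ge k-3$, with at most $2k^6e^k$ items. Take $k=\lfloor\ln m-6\ln\ln m-1\rfloor$ and pad the instance with worthless items of constant state. $\Box$

## 6. The Random Clock Policy

In this section, we show that the logarithmic loss disappears when the order is uniformly random. The policy does not need to know the order in advance.

### 6.1. Algorithm Design

For each $\psi$, fix an optimal solution $y(\psi)$ of P($\psi$), which can be found by sorting. Set $y_i(\psi)=0$ for $i\in\mathrm{dom}(\psi)$. The policy runs on a clock $t\in[0,1]$. Let $\psi_t$ be the observations made before time $t$. Put $y_i(t)=y_i(\psi_t)$ while the process is live, and $y_i(t)=0$ afterwards.

> **Algorithm 2: Random Clock Policy $\pi^{\mathrm{clock}}$**
> 1. Draw $m$ independent uniform times in $[0,1]$. Assign the $k$-th smallest to the $k$-th arriving item.
> 2. When item $i$ arrives at time $t$, select it with probability
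> $$a_i(t)=y_i(t)\exp\Big(-\int_0^ty_i(u)\,du\Big).$$

Note that P($\psi$) includes items that have already been skipped. This makes $a_i(t)$ depend only on past selections and their outcomes, which the analysis requires.

### 6.2. Performance Analysis

We first show that the policy behaves as if skipped items remained available.

**Lemma 3.** *In a uniformly random order, the selections of $\pi^{\mathrm{clock}}$ have the law of the jump process on $[0,1]$ in which each item $i$ is selected at rate $y_i(t)$.*

*Proof:* Condition on $\Phi$ and on the continuation coins. The arrival times $T_i$ are independent and uniform. Implement line 2 by the test $\xi_i<a_i(T_i)$, with independent uniform variables $\xi_i$.

Fix a complete history of selections $(i_1,t_1),\dots,(i_k,t_k)$ with $t_1<\dots<t_k$. It determines all the functions $y_i(\cdot)$ and $a_i(\cdot)$. By induction over the arrivals, this history occurs exactly when each $i_l$ arrives at $t_l$ and passes its test, and every other item fails its test. Here the tests use the functions determined by the fixed history, so the conditions are independent across items. The density of the history is therefore
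$$\prod_{l}a_{i_l}(t_l)\prod_{i\notin\{i_1,\dots,i_k\}}\Big(1-\int_0^1a_i(t)\,dt\Big)=\Big(\prod_ly_{i_l}(t_l)\Big)\exp\Big(-\sum_{i\in E}\int_0^1y_i(t)\,dt\Big).$$
The equality uses $y_{i_l}(t)=0$ for $t>t_l$. The right side is the density of the same history under the jump process. $\Box$

**Theorem 4.** *If $f$ is adaptive monotone and adaptive submodular and the order is uniformly random, then*
$$f_{avg}(\pi^{\mathrm{clock}})\ge\frac{1-e^{-2}}2\,\mathrm{OPT}.$$

*Proof:* The rates in Lemma 3 depend on $\Phi$ only through the observations. Hence the observations, together with the live or dead status, form a finite Markov chain in continuous time. From a live state $\psi$, the chain moves at rate $y_i=y_i(\psi)$ to $\psi+i$, and it then stays live with probability $\delta_i$.

Let $c(t)=(1-e^{-2(1-t)})/2$, so that $c'=2c-1$ and $c(1)=0$. Define a potential equal to $h(\psi_t)+c(t)W(\psi_t)$ while the process is live, and to $h(\psi_t)$ once it is dead. At a live state $\psi$, write $W=W(\psi)$. The drift of the potential is
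$$
\begin{aligned}
&c'W+\sum_iy_i\Big(\Delta(i\mid\psi)+\delta_ic\,\mathbb E[W(\psi+i)]-cW\Big)\\
&\qquad\ge c'W+(1-c)\sum_iy_i\Delta(i\mid\psi)-cW\sum_iy_iq_i\\
&\qquad\ge(c'+1-2c)W=0.
\end{aligned}
$$
The first inequality follows from Lemma 1. The second follows from Lemma 2 and the feasibility of $y$. The expected potential is thus nondecreasing. It equals $c(0)\,\mathrm{OPT}$ at time $0$ and $f_{avg}(\pi^{\mathrm{clock}})$ at time $1$. $\Box$

## 7. Performance in Pool-Based Active Learning

In this section, we find the exact order gap for version space reduction. Items are queries, and a realization lists the labels that a hypothesis assigns to them. The utility is the prior mass of the hypotheses that have been ruled out:
$$f(S,\phi)=\Pr_{\Phi'\sim p}[\Phi'_i\ne\phi_i\text{ for some }i\in S].\tag{3}$$
The prior and the number of labels are arbitrary. The answers to a fixed set $S$ partition the realizations into cells, and $\mathbb E[f(S,\Phi)]$ is one minus the sum of the squared cell masses.

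### 7.1. Technical Lemmas

For a set function $g$ and a fixed sequence $S$, let $g_{avg}(S)$ be the expected value of $g$ on the prefix of $S$ that gets selected.

**Lemma 4.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $b$ be the maximum of $g_{avg}$ over all sequences. Every order has a subsequence $S$ with $g_{avg}(S)\ge b/2$.*

*Proof:* Let $w_i$ be the marginal value of $i$ along an optimal sequence, with $w_i=0$ for items outside it. By monotonicity and submodularity, $g(P)\ge\sum_{i\in P}w_i$ for every set $P$.

Put $\tau=b/2$ and $Z=\sum_i\max\{w_i-\tau q_i,0\}$. Along any sequence $i_1,i_2,\dots$ we have $\sum_kR_kq_{i_k}\le1$. Applying this to the optimal sequence gives $b\le\tau+Z$, so $Z\ge\tau$.

Let $S$ list the items with $w_i>\tau q_i$ in the given order, and let $R=\prod_{i\in S}\delta_i$. Along $S$,
$$g_{avg}(S)\ge\sum_kR_kw_{i_k}\ge\tau(1-R)+RZ\ge\tau.\qquad\Box$$

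For the next two lemmas, assume that every query has a *majority label*, meaning a label of probability greater than $1/2$. Let $D_i$ be the set of realizations in which query $i$ has another label. Let $g(S)=p(\bigcup_{i\in S}D_i)$, which is monotone and submodular, and define $b$ as in Lemma 4.

**Lemma 5.** $\mathrm{OPT}\le2b-b^2$.

*Proof:* Take a deterministic optimal policy. Let $S$ be the sequence it adopts when every answer is the majority label, ending $S$ early if these answers become impossible. Fix the continuation coins, and let $P$ be the prefix of $S$ that they allow.

A realization outside $\bigcup_{i\in P}D_i$ makes the policy select exactly $P$, and it yields utility $g(P)$. All other realizations yield at most $1$. The conditional value is therefore at most $(1-g(P))g(P)+g(P)$. The function $2x-x^2$ is concave and increasing on $[0,1]$, and $\mathbb E[g(P)]\le b$. Jensen's inequality gives the claim. $\Box$

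**Lemma 6.** *For a fixed sequence $S=(i_1,\dots,i_n)$, let*
$$u_l=g(\{i_1,\dots,i_l\})-g(\{i_1,\dots,i_{l-1}\}),\qquad L_l=\sum_{j\ge l}u_j\prod_{l\le r<j}\delta_{i_r}.$$
*Then $f_{avg}(S)\ge2\sum_lR_lu_l(1-L_l)$.*

*Proof:* Suppose that exactly $k$ queries are answered. Group the realizations by the first of these queries on which they have a non-majority label, with one more group for those that have none. The groups have masses $u_1,\dots,u_k$ and $1-\sum_{l\le k}u_l$. The partition by answers refines this grouping. The conditional expected utility is therefore at least
$$1-\Big(1-\sum_{l\le k}u_l\Big)^2-\sum_{l\le k}u_l^2=2\sum_{l\le k}u_l\Big(1-\sum_{l\le j\le k}u_j\Big).$$
Now average over $k$. The event $k\ge l$ has probability $R_l$, and given this event the inner sum has mean $L_l$. $\Box$

### 7.2. Performance Analysis

**Theorem 5.** *For the utility (3), every order has a fixed subsequence $S$ with $f_{avg}(S)\ge\mathrm{OPT}/2$. The constant $1/2$ cannot be improved, even with binary labels and adaptive skipping.*

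*Proof:* If some query has no majority label, its squared label probabilities sum to at most $1/2$. That query alone then earns at least $1/2\ge\mathrm{OPT}/2$. We may thus assume that Lemmas 5 and 6 apply.

Let $a_t$ be the largest value of $g_{avg}$ over subsequences of $\sigma$ that use only positions $t,\dots,m$. Then $a_1\ge\dots\ge a_{m+1}=0$. By submodularity, the quantity $L_l$ in Lemma 6 is at most $g_{avg}(i_l,\dots,i_n)$. Also, $L_1=\sum_lR_lu_l=g_{avg}(S)$.

Suppose first that $a_1\le1/2$, and let $S$ attain $a_1$. Every $L_l$ is at most $a_1$, so
$$f_{avg}(S)\ge2a_1(1-a_1)\ge b(1-b/2)\ge\mathrm{OPT}/2.$$
The first inequality is Lemma 6. The second holds because $b/2\le a_1\le1/2$ by Lemma 4. The third is Lemma 5.

Otherwise, let $t$ be the largest index with $a_t>1/2$, and let $S$ attain $a_t$. Then $L_1=a_t$, and $L_l\le a_{t+1}\le1/2$ for all $l\ge2$. Since $u_1<1/2$, Lemma 6 gives
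$$f_{avg}(S)\ge2u_1(1-a_t)+(a_t-u_1)=\tfrac12+\big(a_t-\tfrac12\big)(1-2u_1)\ge\tfrac12\ge\mathrm{OPT}/2.$$

For tightness, take three hypotheses of masses $d$, $d$ and $1-2d$. For $i\in\{1,2\}$, query $i$ asks whether hypothesis $i$ is the target. Let $\delta_1=0$, $\delta_2=1$ and $\sigma=(1,2)$. An ordered policy receives at most one answer and earns at most $2d(1-d)$. The reverse order receives both answers and earns $4d-6d^2$. The ratio tends to $2$ as $d\to0$. $\Box$

## 8. Conclusion

In this paper, we measure what a cascade policy loses when it may skip items but not reorder them. The worst loss is $(1+o(1))\ln m$ under adaptive submodularity. It becomes constant if the utility is adaptive cascade submodular or if the order is random, and it is exactly $2$ for version space reduction. The exact constant for adaptive cascade submodular functions, which lies in $[3-e^{-1/2},4]$, remains open, as does the exact constant for random orders. Theorem 5 is an existence result, and the best ratio attainable there in polynomial time is also open.
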